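\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\wk}{\widetilde{k}}
\newcommand{\wb}{\widetilde{b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Langevin Monte Carlo without memory:\\ the full gradient is worth one partial derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

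\begin{document}
\maketitle

\begin{abstract}
Langevin Monte Carlo (LMC) and its plain random coordinate variants are memoryless: the law of each increment depends only on the gradient at the current iterate. Ding and Li showed by an example that random coordinates alone may save nothing, and turned to variance reduction. We determine how well any memoryless scheme can do. The targets are strongly log-concave on $\RR^d$ with condition number $\kappa$, and the Wasserstein tolerance $\epsilon$ is at most a fixed negative power of $\kappa d$. The answer has two parts:
\begin{itemize}
\item Every memoryless scheme that is Lipschitz in the gradient needs $\Omega(\kappa d\log^2(1/\epsilon))$ iterations, whatever its drift and noise, and even if it reads the full gradient. With a momentum variable it needs $\Omega(\sqrt{\kappa d\log(1/\epsilon)})$. Both bounds rest on a dimension-free limit on the length of one step;
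\item The first bound is attained by a scheme that reads one random partial derivative per iteration. It is therefore sharp in $\kappa$, $d$ and $\epsilon$, and the other $d-1$ partial derivatives save at most a constant factor in the number of iterations.
\end{itemize}
\end{abstract}

\section{Introduction}
Many computations in Bayesian statistics and inverse problems require a sample from a density $p\propto e^{-f}$ on a high-dimensional space $\RR^d$. The standard test case for a sampler is a potential $f$ that is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its condition number is $\kappa=L/\mu$.

The simplest gradient-based samplers are overdamped and underdamped Langevin Monte Carlo, O-LMC and U-LMC \citep{DK19,CCBJ18}. Each iteration evaluates $\nabla f$ at the current point, makes a random move, and discards the gradient. When partial derivatives must be computed one by one, an iteration costs $d$ of them.

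\citet{DL21} asked whether one random partial derivative can replace the gradient, as in random coordinate descent (RCD). They gave a Gaussian example on which the direct replacement in U-LMC saves nothing. They then stored old partial derivatives, in the manner of SVRG and SAGA. For $\epsilon\le d^{-5/2}$ and bounded $\kappa$, their underdamped methods with this memory match the iteration bound of U-LMC, and so save a factor $d$. From their error recursions they also identified $d/\epsilon$ and $d^{1/2}/\epsilon$ as the best iteration counts to be expected in the overdamped and underdamped frameworks.

These conclusions concern two particular discretizations, both with Gaussian noise. They leave open what a sampler without memory can achieve when its update rule is arbitrary, and how much it gains from seeing the whole gradient.

\subsection{Contribution}
We answer both questions at high accuracy. Call a scheme \emph{memoryless} if $x^{m+1}-x^m$ is drawn from a law that depends only on $\nabla f(x^m)$. This law need not be Gaussian, and the scheme need not approximate a diffusion.

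Our main result is a lower bound for the whole class. If one step of a memoryless scheme preserves every target up to a polynomially small error $\eta$, then on Gaussian targets the step has mean length
\[
O\big(1/\sqrt{L\log(1/\eta)}\big)\,,
\]
regardless of $d$ (Theorem~\ref{thm:step}). A step of O-LMC with stepsize $h$ has length about $\sqrt{2hd}$. So the restriction $h\lesssim 1/d$, which Ding and Li impose on all their random coordinate methods, also binds every accurate memoryless method that uses the full gradient. We deduce that $\Omega(\kappa d\log^2(1/\epsilon))$ iterations are necessary (Theorem~\ref{thm:over}), and $\Omega(\sqrt{\kappa d\log(1/\epsilon)})$ if momentum is allowed (Theorem~\ref{thm:under}).

We then show that the first bound is sharp, with a scheme that reads one partial derivative per iteration (Theorem~\ref{thm:upper}). At high accuracy, the best memoryless random coordinate method is thus cheaper than the best memoryless full gradient method by a factor of order exactly $d$. We do not prove that the bound with momentum is sharp. Table~\ref{table} collects the results.

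\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Number of iterations & Cost per iteration\\ \hline
O-LMC, U-LMC & $\widetilde O(d^{1/2}/\epsilon)$ & $d$\\ \hline
RCD-O/U-LMC & $\widetilde O(d^2/\epsilon^2)$ & $1$\\ \hline
SVRG/RCAD-O-LMC (with memory) & $\widetilde O(d^{3/2}/\epsilon)$ & $O(1)$\\ \hline
SVRG/RCAD-U-LMC (with memory) & $\widetilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ & $O(1)$\\ \hline\hline
Every memoryless scheme & $\Omega(\kappa d\log^2(1/\epsilon))$ & up to $d$\\ \hline
Every such scheme with momentum & $\Omega(\sqrt{\kappa d\log(1/\epsilon)})$ & up to $d$\\ \hline
Algorithm~\ref{alg} (memoryless) & $O(\kappa d\log^2(1/\epsilon))$ & $1$\\ \hline
\end{tabular}
\caption{Iterations needed for accuracy $\epsilon$ in $W_2$, and average number of partial derivatives per iteration. The first four rows omit logarithms and $\kappa$; they are from \citet{PW26}, \citet{CCBJ18} and \citet{DL21}. The last three rows are proved here, for polynomially small $\epsilon$.}
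\label{table}
\end{table}

\subsection{Discussion of the assumptions and of earlier work}
Our lower bounds concern time-homogeneous schemes with one gradient evaluation per step, made at the current point. They do not cover stored gradients, Metropolis filters, midpoint rules or stepsize schedules. Some structural restriction is unavoidable. General algorithms reach high accuracy in total variation with $\widetilde O(\kappa d^{1/2})$ gradients \citep[see][]{CCDR26}, and constant accuracy with $d^{o(1)}$ first-order queries when $\kappa=2$ \citep{OAI26}.

We also need $\epsilon$ to be at most a negative power of $\kappa d$, and we have not optimized the exponent. A condition of this kind is necessary as well. O-LMC takes only $\widetilde O(\kappa d^{1/2}/\epsilon)$ iterations \citep{PW26}, so Theorem~\ref{thm:over} would be false for $\epsilon=d^{-\delta}$ with $\delta<1/2$.

The earlier lower bounds that we know are of three kinds. The closest treat one algorithm at a time. These include the bounds of order $d^{3/2}/\epsilon$ for RCD-U-LMC \citep[Section~4.3]{DL21} and for single-coordinate LMC \citep{DLLW21}, and the bounds of \citet{CCLZ26} for midpoint methods. A second kind concerns the approximation of a given diffusion path \citep{CLW21}, and does not constrain the law of the output. The third kind holds for all algorithms, but grows only like $\sqrt\kappa$ and subpolynomially in $d$. It is of order $\sqrt\kappa\log(d/\epsilon)$ for Gaussians in high dimension \citep{CDLLN23,ZS26a}, and superpolylogarithmic in $d$ for general targets \citep{ZS26b}. We know of no earlier bound that is polynomial in $d$ and holds for arbitrary drift and noise. Our proof borrows the Gaussian conditioning of the proximal sampler \citep{LST21}, which we use to smooth an unknown scheme.

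The matching scheme is assembled from known ideas. The single-coordinate update and its contraction argument follow \citet{DLLW21}. Skewing the noise by the gradient is the idea of the Barker proposal \citep{LZ22}, whose unadjusted version is analyzed by \citet{ILNVZ24}. The invariance identity is the one behind the zig-zag process \citep{BFR19} when that process is simulated by thinning at a constant rate. Nor is a nearly linear number of coordinate updates new: the Gibbs sampler achieves it in relative entropy with exact conditional draws \citep{ALZ24}. The role of Algorithm~\ref{alg} is to show that our lower bound is attained within its class.

\subsection{Organization}
Section~\ref{sec:ingr} defines the two classes of schemes, and Section~\ref{sec:not} fixes notation and recalls standard facts. Section~\ref{sec:res} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. One computation is left to the appendix.

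\section{Essential ingredients}\label{sec:ingr}
\subsection{Memoryless schemes}
A memoryless scheme is a Markov kernel $k(\mathrm{d}z\,|\,g)$ from $\RR^d$ to $\RR^d$. Applied to a potential $f$, it generates the chain
\begin{equation}\label{eq:scheme}
x^{m+1}=x^m+Z^m\,,\qquad Z^m\sim k(\,\cdot\,|\,\nabla f(x^m))\,.
\end{equation}
We write $K_f$ for the transition kernel of this chain. The kernel $k$ may depend on $d,\mu,L$ and $\epsilon$, but not otherwise on $f$.

With $\xi\sim\cN(0,I_d)$, O-LMC is the case $Z=-hg+\sqrt{2h}\,\xi$. RCD-O-LMC is the case $Z=-hd\,g_r\be^r+\sqrt{2h}\,\xi$, where $r$ is a uniform index and $\be^r$ is the $r$-th unit vector. The class also contains block and non-uniform coordinate selection, selection guided by the gradient, tamed and nonreversible drifts, i.i.d.\ random stepsizes, and the unadjusted Barker algorithm.

\subsection{Memoryless schemes with momentum}
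Fix any dimension $d'$ and any law $\nu$ on $\RR^{d'}$ with finite second moment, independent of $f$. A scheme with momentum is a kernel $k(\mathrm{d}z,\mathrm{d}v'\,|\,g,v)$, and it generates
\begin{equation}\label{eq:schemeU}
x^{m+1}=x^m+Z^m\,,\qquad (Z^m,v^{m+1})\sim k(\,\cdot\,|\,\nabla f(x^m),v^m)\,.
\end{equation}
Its target is the product $p\otimes\nu$, as in the underdamped theorems of \citet{DL21}. U-LMC and RCD-U-LMC are examples with Gaussian $\nu$. A table of stored derivatives is not a momentum variable in this sense, since at equilibrium it depends on $x$ and on $f$.

\section{Notation and classical results}\label{sec:not}
\subsection{Assumptions and accuracy}
We rescale so that $\mu=1$ and $L=\kappa$, and we assume $\kappa\ge2$. Let
\[
\cF=\{f\in C^2(\RR^d):\ I_d\preceq\nabla^2f\preceq\kappa I_d\}\,,\qquad p_f\propto e^{-f}\,.
\]
The Wasserstein distances are denoted by $W_1\le W_2$. The letters $c,C$ denote positive universal constants, which may change from line to line.

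\begin{assum}\label{assum}
The laws $k(\,\cdot\,|\,g)$ have finite first moments, and for some $\Lambda\ge1$,
\[
W_1\big(k(\,\cdot\,|\,g),k(\,\cdot\,|\,g')\big)\le\Lambda|g-g'|\qquad\text{for all }g,g'\,.
\]
For a scheme with momentum, the same holds with the pair $(g,v)$ in place of $g$.
\end{assum}
The left side is at most $h|g-g'|$ for O-LMC and $h\sqrt d\,|g-g'|$ for RCD-O-LMC. The constant $\Lambda$ will affect only the admissible range of $\epsilon$.

A scheme is \emph{$(N,\epsilon)$-accurate} if, for every $f\in\cF$,
\begin{equation}\label{eq:acc}
W_2(q_0,p_f)\le2\quad\Longrightarrow\quad W_2(q_0K_f^m,p_f)\le\epsilon\ \text{ for all }m\ge N\,.
\end{equation}
With momentum, $p_f$ is replaced by $p_f\otimes\nu$. Asking for convergence only from nearby initial laws makes the lower bounds stronger. The \emph{defect} of a scheme of the form \eqref{eq:scheme} is $\sup_{f\in\cF}W_1(p_fK_f,p_f)$.

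\subsection{Classical results}
Let $f\in\cF$ have minimizer $x^*$, and let $X\sim p_f$. For $t\ge0$ and every index $r$,
\begin{equation}\label{eq:conc}
\PP\big(|X-x^*|\ge\sqrt d+t\big)\le e^{-t^2/2}\,,\qquad
\PP\big(|\partial_rf(X)|\ge t\big)\le2e^{-t^2/(2\kappa)}\,.
\end{equation}
The first bound combines $\EE|X-x^*|^2\le d$ with Gaussian concentration for strongly log-concave laws \citep[Chapter~5]{BGL14}. For the second \citep[see][]{Neg22}, exponentiate $f(x-s\be^r)\le f(x)-s\partial_rf(x)+\kappa s^2/2$ and integrate in $x$ to get $\EE e^{s\partial_rf(X)}\le e^{\kappa s^2/2}$.

We also use the Poincar\'e inequality $\operatorname{Var}u(G)\le a\,\EE|\nabla u(G)|^2$ for $G\sim\cN(0,aI_d)$, and the following bound for probability measures $q,q'$ \citep[Theorem~6.15]{Vil09}:
\begin{equation}\label{eq:villani}
W_2^2(q,q')\le2\int|x-x^*|^2\rd|q-q'|(x)\,.
\end{equation}

\section{Algorithms and results for memoryless LMC}\label{sec:res}
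\subsection{Lower bounds}
The first theorem underlies the other two. It requires no regularity of the kernel.

\begin{theorem}\label{thm:step}
There are universal constants $C_1,C$ with the following property. Suppose a memoryless scheme $k$ has defect at most $\eta$, where $0<\eta\le(2\kappa d)^{-C_1}$. Let $f(x)=a|x|^2/2$ with $3/2\le a\le3\kappa/4$, let $X\sim p_f$, and let $Z\sim k(\,\cdot\,|\,\nabla f(X))$. Then
\begin{equation}\label{eq:step}
\EE|Z|\le\frac{C}{\sqrt{\kappa\log(1/\eta)}}\,.
\end{equation}
\end{theorem}
The proof is in Section~\ref{sec:pfstep}. The right side contains $\kappa$ rather than $a$: accuracy on stiff targets forces short steps on flat targets too.

\begin{theorem}\label{thm:over}
There are universal constants $C_0,c>0$ with the following property. Suppose a memoryless scheme satisfies Assumption~\ref{assum} and is $(N,\epsilon)$-accurate, where $0<\epsilon\le(2\kappa d\Lambda)^{-C_0}$. Then
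\[
N\ge c\,\kappa d\log^2(1/\epsilon)\,.
\]
\end{theorem}

\begin{theorem}\label{thm:under}
Under the same conditions, a memoryless scheme with momentum satisfies
\[
N\ge c\sqrt{\kappa d\log(1/\epsilon)}\,.
\]
\end{theorem}
The proofs are in Sections~\ref{sec:pfover} and~\ref{sec:pfunder}. In both, the target on which the scheme is slow is the isotropic Gaussian $\cN(0,\frac23I_d)$. A scheme that evaluates full gradients therefore pays $\Omega(\kappa d^2\log^2(1/\epsilon))$ partial derivatives without momentum, and $\Omega(d^{3/2}\sqrt{\kappa\log(1/\epsilon)})$ with it.

\subsection{A matching algorithm}
Algorithm~\ref{alg} is single-coordinate LMC in which the Gaussian noise is replaced by a centered Laplace variable, skewed by the partial derivative.

\begin{algorithm}[htb]
\caption{\textbf{Random coordinate LMC with skewed Laplace noise}}\label{alg}
\begin{algorithmic}
\State \textbf{Preparation:} choose a stepsize $h$ and a stopping index $M$, and draw $x^0\sim q_0$.
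\State \textbf{Run: For} $m=0,1,\dots,M-1$
\State \quad 1. Draw $r$ uniformly from $\{1,\dots,d\}$ and compute $g=\partial_rf(x^m)$.
\State \quad 2. Let $\sigma$ be the point of $[-\frac12,\frac12]$ nearest to $\sqrt h\,g$.
\State \quad 3. Draw $\zeta\in\RR$ from the density $\frac12e^{-|z|}(1-\sigma\sgn z)$ and set
\[
x^{m+1}=x^m+\big(-hg+\sqrt h\,(\zeta+\sigma)\big)\be^r\,.
\]
\State \textbf{Output:} $x^M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<h\le1/(4\kappa)$. Algorithm~\ref{alg} is memoryless and satisfies Assumption~\ref{assum} with $\Lambda=1$. For every $f\in\cF$ and every $q_0$, the law $q_m$ of $x^m$ satisfies
\begin{equation}\label{eq:upper}
W_2(q_m,p_f)\le\exp\Big(-\frac{hm}{2d}\Big)W_2(q_0,p_f)+C\kappa d^{3/2}\exp\Big(-\frac1{64\kappa h}\Big)\,.
\end{equation}
\end{theorem}
The proof is in Section~\ref{sec:upper}. For $\epsilon\le1$, both terms are at most $\epsilon/2$ when
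\[
\frac1h=64\kappa\log\frac{2C\kappa d^{3/2}}{\epsilon}\qquad\text{and}\qquad m\ge\frac{2d}{h}\log\frac{2W_2(q_0,p_f)}{\epsilon}\,.
\]
Together with Theorem~\ref{thm:over}, this gives the exact order of the complexity.

\begin{corollary}
Let $0<\epsilon\le(2\kappa d\Lambda)^{-C_0}$. The least $N$ for which some memoryless scheme satisfying Assumption~\ref{assum} is $(N,\epsilon)$-accurate is $\Theta(\kappa d\log^2(1/\epsilon))$. The same is true among schemes that read one uniformly chosen partial derivative per iteration.
\end{corollary}

\begin{remark}
For bounded $\kappa$, memory can improve this cost by logarithmic factors only. Suppose an arbitrary algorithm, started from $\cN(0,I_d)$, reads at most $d/4$ partial derivatives of $|x|^2/2$. Some coordinate $i$ is then unread with probability at least $3/4$. On that event the algorithm behaves exactly as it does on $|x-2\be^i|^2/2$, so for small $\epsilon$ it fails on one of the two targets.
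\end{remark}

\section{Proof of the lower bounds}\label{sec:lower}
We first describe the strategy informally. Invariance for \emph{all} potentials can be differentiated with respect to the potential. The second variation says that $k(\mathrm{d}z\,|\,g)$ is almost an affine function of $g$. Take a standard Gaussian target, and put $T=X\cdot Z$ and $S=|Z|^2$. If $k$ is affine, then given $Z$ the density of $T/\sqrt S$ is a standard Gaussian density times an affine function. This implies $\EE T^2=\EE S$. Invariance of $\EE|X|^2$ gives $\EE T=-\EE S/2$. Since $(\EE T)^2\le\EE T^2$, we get $\EE S\le4$ in every dimension. The affine factor must also stay nonnegative over about $\sqrt{\log(1/\eta)}$ standard deviations. This bounds its slope and produces the logarithm.

In Sections~\ref{sec:reg}--\ref{sec:pfstep}, $k$ is any kernel with defect at most $\eta\le(2\kappa d)^{-C_1}$. Put
\[
\ell=\log(1/\eta)\,,\qquad\tau=\eta^{1/24}\,,\qquad R=2\sqrt d+2\sqrt{2\ell}\,.
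\]
We write $O^*(A)$ for a quantity of norm at most $(2\kappa d\ell)^CA$, where $C$ is universal and does not depend on $C_1$. We choose $C_1$ last. It is taken so large that $\tau\le1/2$ and that each of the finitely many factors $(2\kappa d\ell)^C$ below is at most $\tau^{-1/4}$.

\subsection{Truncating and smoothing the kernel}\label{sec:reg}
Let $\bar k(\,\cdot\,|\,g)$ be the image of $k(\,\cdot\,|\,g)$ under projection onto the ball $\{|z|\le R\}$. Define
\[
\wk(\,\cdot\,|\,g)=\EE\,\bar k(\,\cdot\,|\,g+\tau\xi)\,,\qquad\xi\sim\cN(0,I_d)\,.
\]
The map $g\mapsto\wk(\,\cdot\,|\,g)$ is smooth, because derivatives fall on the Gaussian density. A derivative of order $1\le n\le4$ along unit directions is a signed measure on the ball, with total mass zero and total variation at most $C\tau^{-n}$. Although $\tau$ is much larger than $\eta$, the smoothing adds nothing to the defect.

\begin{lemma}\label{lem:reg}
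(i) If $f\in\cF$, $X\sim p_f$ and $Z\sim k(\,\cdot\,|\,\nabla f(X))$, then $\EE(|Z|-R)_+\le3\eta$.

(ii) If $f\in\cF$ and $\nabla^2f\preceq(\kappa-\frac14)I_d$, then one step of $\wk$ moves $p_f$ by at most $4\eta$ in $W_1$.
\end{lemma}
\begin{proof}
(i) The function $u(x)=(|x-x^*|-R/2)_+$ is $1$-Lipschitz, and $\EE u(X)\le\eta$ by \eqref{eq:conc}. Hence $\EE u(X+Z)\le2\eta$. The claim follows from $(|Z|-R)_+\le u(X)+u(X+Z)$.

(ii) By (i), $\bar k$ has defect at most $4\eta$. Let $X\sim p_f$ be independent of $\xi$, and put $U=X-\xi/\tau$. Given $U$, the law of $X$ is $p_{f_U}$, where
\[
f_U(x)=f(x)+\frac{\tau^2}{2}|x-U|^2\in\cF\,,\qquad\nabla f_U(X)=\nabla f(X)+\tau\xi\,.
\]
So a step of $\wk$ for $f$ is, conditionally on $U$, a step of $\bar k$ for $f_U$ started from $p_{f_U}$. It changes the conditional mean of any $1$-Lipschitz function by at most $4\eta$. Now average over $U$.
\end{proof}

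\subsection{The kernel is almost affine in the gradient}
Fix $a\in[3/2,3\kappa/4]$. In this subsection and the next, unless stated otherwise,
\[
X\sim\cN(0,a^{-1}I_d)\,,\qquad G=aX\sim\cN(0,aI_d)\,,\qquad Z\sim\wk(\,\cdot\,|\,G)\,.
\]
For a complex-valued $C^2$ function $u$, put
\[
\|u\|=\sup_x\big(|u|+|\nabla u|+\|\nabla^2u\|_{\rm op}\big)\,,\qquad
[u]=\sup_x\frac{|u|+|\nabla u|+\|\nabla^2u\|_{\rm op}}{(1+|x|)^{10}}\,.
\]
Fix a smooth cutoff $\chi$ that equals $1$ on $\{|x|\le2R\}$, vanishes on $\{|x|\ge3R\}$, and has $\|\chi\|\le C$. We write $\partial_{ij}\wk$ for the second derivative of $\wk$ in $g_i$ and $g_j$.

\begin{lemma}\label{lem:affine}
For all indices $i,j$ and all $u,\psi$ with $[u],[\psi]<\infty$,
\begin{equation}\label{eq:affine}
\EE\Big[u(X)\int\psi(X+z)\,\partial_{ij}\wk(\mathrm{d}z\,|\,G)\Big]=O^*(\tau^6)\,[u]\,[\psi]\,.
\end{equation}
\end{lemma}
\begin{proof}
First let $\psi$ be real and $1$-Lipschitz, and put
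\[
H(x,g)=\int\big(\psi(x+z)-\psi(x)\big)\,\wk(\mathrm{d}z\,|\,g)\,.
\]
For real $w$ with $\|w\|\le1$ and for $|t|\le1/4$, define
\[
F(t)=\EE\Big[e^{-tw(X)}H\big(X,G+t\nabla w(X)\big)\Big]\,.
\]
The Hessian of $a|x|^2/2+tw(x)$ lies between $\frac54I_d$ and $(\frac34\kappa+\frac14)I_d\preceq(\kappa-\frac14)I_d$. Lemma~\ref{lem:reg}(ii) applied to this potential gives $|F(t)|\le4e^{1/4}\eta\le6\tau^{24}$. Also $|F'''(t)|\le CR\tau^{-3}$. Centered differences with step $\tau^9$ therefore give
\[
|F'(0)|+|F''(0)|\le CR\tau^6\,.
\]
With $H$ and its derivatives evaluated at $(X,G)$, set
\[
D(w)=\EE\big[\nabla w\cdot\nabla_gH-wH\big]\,,\qquad
Q(w_1,w_2)=\EE\big[\nabla w_1^\top(\nabla_g^2H)\nabla w_2\big]\,.
\]
Differentiating $F$ gives $F'(0)=D(w)$ and $F''(0)=Q(w,w)-D(w^2)$. The first identity shows that $|D(w)|\le CR\tau^6\|w\|$ for every $w$. Since $\|w^2\|\le C\|w\|^2$, the second identity and polarization give
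\begin{equation}\label{eq:Q}
|Q(w_1,w_2)|\le CR\tau^6\|w_1\|\,\|w_2\|\,.
\end{equation}

Next suppose only that $w_1,w_2,\psi$ and their first two derivatives are bounded by $C(1+|x|)^{11}$. Multiply all three functions by $\chi$. The resulting value of $Q$ is $O^*(\tau^6)$, by \eqref{eq:Q} and linearity in $\psi$. The integrand of $Q$ has changed only on $\{|X|>R\}$, an event of probability at most $\eta$. By the Cauchy--Schwarz inequality, $Q$ has changed by $O^*(\tau^{-2}\sqrt\eta)=O^*(\tau^{10})$. So $Q(w_1,w_2)=O^*(\tau^6)$ in this case too.

Finally, the product rule gives
\[
2\,\EE\big[u\,\partial_{g_i}\partial_{g_j}H\big]=Q(ux_i,x_j)+Q(ux_j,x_i)-Q(u,x_ix_j)\,.
\]
Since $\partial_{ij}\wk$ has mass zero, the left side is twice the left side of \eqref{eq:affine}. Complex $u,\psi$ are handled through their real and imaginary parts.
\end{proof}

To use the lemma in high dimension, we need test functions that are short sums or averages of products $u(x)\psi(x+z)$. Put
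\[
T=aX\cdot Z\,,\qquad S=a|Z|^2\,,\qquad\Delta=T+\frac S2=\frac a2\big(|X+Z|^2-|X|^2\big)\,.
\]
Let $\cA$ be the operator $\cA\Phi=T\Phi-S\,\partial_T\Phi$ on functions of $(T,S)$.

\begin{lemma}\label{lem:stein}
Let $P$ be a polynomial in $(\Delta,S)$ of degree at most $3$ with coefficients $O^*(1)$. For $t\in\RR$ and $s\ge0$,
\begin{equation}\label{eq:stein}
\EE\,\cA^2\big[Pe^{\mathrm{i}t\Delta-sS}\big]=O^*(\tau^6)\,(1+t^4+s^2)\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\EE T^2=\EE S+O^*(\tau^6)\,,\qquad\EE T=-\tfrac12\EE S+O^*(\tau^6)\,.
\end{equation}
\end{lemma}
\begin{proof}
Regard $\Phi=Pe^{\mathrm{i}t\Delta-sS}$ as a function of $(x,z)$. Integrate by parts in $x$, with $z$ fixed. This is justified by Fubini's theorem, as $\wk$ is a Gaussian convolution in $g=ax$. Each derivative $\partial_{g_i}$ on $\wk$ becomes the operator $x_i-a^{-1}\partial_{x_i}$ on the test function, and $\sum_iaz_i(x_i-a^{-1}\partial_{x_i})$ acts as $\cA$ on functions of $(T,S)$. Hence
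\begin{equation}\label{eq:ibp}
\EE\,\cA^2\Phi=a^2\sum_{i,j}\EE\int z_iz_j\,\Phi(X,z)\,\partial_{ij}\wk(\mathrm{d}z\,|\,G)\,.
\end{equation}
Let $y=x+z$ and $\omega\sim\cN(0,2asI_d)$, so that $e^{-sS}=\EE_\omega e^{\mathrm{i}\omega\cdot(y-x)}$. The function $z_iz_jP$ is a polynomial of degree at most $8$ in $(x,y)$. It has $O^*(1)$ monomials $x^\alpha y^{\alpha'}$, each with coefficient $O^*(1)$. For fixed $\omega$, such a monomial contributes the product $u(x)\psi(y)$ with
\[
u(x)=x^\alpha e^{-\mathrm{i}ta|x|^2/2-\mathrm{i}\omega\cdot x}\,,\qquad
\psi(y)=y^{\alpha'}e^{\mathrm{i}ta|y|^2/2+\mathrm{i}\omega\cdot y}\,.
\]
Here $[u][\psi]=O^*(1)(1+t^4+|\omega|^4)$. Applying Lemma~\ref{lem:affine} in \eqref{eq:ibp} and averaging over $\omega$ proves \eqref{eq:stein}.

The first part of \eqref{eq:moments} is the case $\Phi=1$, since $\cA^21=T^2-S$. For the second, apply Lemma~\ref{lem:reg}(ii) to $f=a|x|^2/2$ with the test function $\chi f$, whose Lipschitz constant is $O^*(1)$. Removing $\chi$ as before gives $\EE\Delta=O^*(\sqrt\eta)$.
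\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{sec:pfstep}
Positivity of the kernel enters through a pointwise inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cert}
Let $T\in\RR$, $S\ge0$ and $\Theta>0$, and let $\Delta=T+S/2$. For $0\le\theta\le\Theta$, put $\beta=20-S/2$, $J_\theta=1+\theta S$, and
\begin{align*}
P_\theta&=\tfrac12(\Theta-\theta)\beta\big(\beta-J_\theta(\Delta-20)\big)-\tfrac12J_\Theta J_\theta\,,\\
\Psi_\theta&=J_\theta^{-5/2}\exp\Big(-\frac{(1+40\theta)^2S}{8J_\theta}-\frac\theta2(\Delta-20)^2\Big)\,.
\end{align*}
Then
\begin{equation}\label{eq:cert}
e^{-S/8}\big(1+\Theta S+\Theta\beta T\big)+\int_0^\Theta e^{200\theta}\,\cA^2[P_\theta\Psi_\theta]\rd\theta\ \ge\ 0\,.
\end{equation}
\end{lemma}

Let $\wb(g)=\int z\,\wk(\mathrm{d}z\,|\,g)$ be the drift of the smoothed kernel, and let $B_a=-\EE\,\nabla\wb(G)$, where $\nabla\wb$ is the Jacobian matrix.

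\begin{lemma}\label{lem:main}
For every $a\in[3/2,3\kappa/4]$,
\[
\EE|Z|^2\le\frac C{\kappa\ell}\,,\qquad\tr B_a\le\frac C{\kappa\ell}\,,\qquad
\EE\big|\wb(G)-\EE\wb(G)+B_aG\big|=O^*(\tau)\,.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a bound on $\EE S$.} Take $\Theta=\ell/1000$, so that $e^{200\Theta}\le\tau^{-5}$. Fix $\theta\le\Theta$. Let $t\sim\cN(0,\theta)$ and $s=|Y|^2$, where $Y$ is an independent Gaussian vector in $\RR^5$ with covariance $\frac\theta2I_5$ and $|\EE Y|^2=(1+40\theta)^2/8$. Gaussian integration gives
\[
\Psi_\theta=\EE_{t,s}\,e^{\mathrm{i}t(\Delta-20)-sS}\,,\qquad\EE_{t,s}(1+t^4+s^2)=O^*(1)\,.
\]
The polynomial $P_\theta$ has degree at most $3$ and coefficients $O^*(1)$. By \eqref{eq:stein}, the integral in \eqref{eq:cert} thus has expectation $O^*(\tau^6e^{200\Theta})=O^*(\tau)$. With $V=(1-S/40)e^{-S/8}$, taking expectations in \eqref{eq:cert} gives
\begin{equation}\label{eq:ineq}
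0\le1+\Theta\,\EE S+20\,\Theta\,\EE[TV]+O^*(\tau)\,.
\end{equation}
We have $|1-V|\le\sqrt{S/8}+Se^{-S/8}/40\le\frac25\sqrt S$, and so $TV\le T+\frac15(T^2+S)$. By \eqref{eq:moments},
\[
\EE[TV]\le-\tfrac1{10}\EE S+O^*(\tau^6)\,.
\]
Then \eqref{eq:ineq} yields $\Theta\,\EE S\le1+O^*(\tau)\le2$, that is,
\begin{equation}\label{eq:Sbound}
\EE|Z|^2\le\frac{2000}{a\ell}\,.
\end{equation}

\emph{Step 2: the drift.} In Lemma~\ref{lem:affine}, take $\psi(y)=y_l$ and $u(x)=(\partial_{ij}\wb_l)(ax)$. Since $[u]=O^*(\tau^{-4})$,
\begin{equation}\label{eq:hess}
\EE\big|\partial_{ij}\wb_l(G)\big|^2=O^*(\tau^2)\qquad\text{for all }i,j,l\,.
\end{equation}
Apply the Poincar\'e inequality first to the entries of $\nabla\wb$, and then to the entries of $\wb(g)+B_ag$. This proves the third claim.

\emph{Step 3: changing $a$.} Writing $G=\sqrt a\,\xi$ and using \eqref{eq:hess}, we find
\[
\frac{\mathrm d}{\mathrm da}B_a=-\frac1{2a}\EE\big[(G\cdot\nabla)\nabla\wb(G)\big]=O^*(\tau)
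\]
uniformly on $[3/2,3\kappa/4]$. Hence $B_a=B_{3\kappa/4}+O^*(\tau)$. Gaussian integration by parts gives $\EE T=\EE[G\cdot\wb(G)]=-a\tr B_a$. By \eqref{eq:moments}, for every $a$,
\[
\EE|Z|^2=2\tr B_a+O^*(\tau^6)\,.
\]
So both sides are independent of $a$ up to $O^*(\tau)$. The first two claims now follow from \eqref{eq:Sbound} at $a=3\kappa/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
The increment in Lemma~\ref{lem:main} is an increment of $\bar k$ at a gradient with law $\cN(0,(a+\tau^2)I_d)$. By Pinsker's inequality, this law is within $C\sqrt d\,\tau^2$ of $\cN(0,aI_d)$ in total variation. An increment of $\bar k$ at $G\sim\cN(0,aI_d)$ therefore has mean length at most $C/\sqrt{\kappa\ell}+O^*(\tau^2)$. By Lemma~\ref{lem:reg}(i), passing from $\bar k$ to $k$ adds at most $3\eta$. Both errors are smaller than $1/\sqrt{\kappa\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}\label{sec:pfover}
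We bound the defect, choose two initial laws, and follow the difference of their means.

\emph{The defect.} For $f\in\cF$, Assumption~\ref{assum} gives $W_1(qK_f,q'K_f)\le(1+\Lambda\kappa)W_1(q,q')$. Using \eqref{eq:acc} with $q_0=p_f$ at times $N$ and $N+1$, we get
\begin{equation}\label{eq:defect}
W_1(p_fK_f,p_f)\le W_1(p_fK_f,p_fK_f^{N+1})+\epsilon\le(2+\Lambda\kappa)\epsilon\le\sqrt\epsilon\,.
\end{equation}
For large $C_0$, Sections~\ref{sec:reg}--\ref{sec:pfstep} therefore apply with $\eta=\sqrt\epsilon$, and $\Lambda\le\tau^{-1/4}$.

From now on $a=3/2$ and $f=a|x|^2/2$. Write $p=p_f$, $K=K_f$, $B=B_a$ and $\hat p=pK^N$. Then
\begin{equation}\label{eq:stay}
W_2(\hat pK^m,p)\le\epsilon\qquad\text{for all }m\ge0\,.
\end{equation}

\emph{The drift.} Let $b$ and $\bar b$ be the drifts of $k$ and $\bar k$. The functions $b,\bar b,\wb$ are all $\Lambda$-Lipschitz. Hence $\|B\|_{\rm op}\le\Lambda$ and $|\bar b-\wb|\le\Lambda\tau\sqrt d$. Also $\EE|b(G)-\bar b(G)|\le3\eta$ by Lemma~\ref{lem:reg}(i). Define
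\[
E(x)=b(ax)-\EE\wb(G)+aBx\,.
\]
This function is $3\Lambda$-Lipschitz, and $\int|E|\rd p=O^*(\Lambda\tau)$ by Lemma~\ref{lem:main}. By \eqref{eq:stay},
\begin{equation}\label{eq:delta}
\delta:=2\sup_{m\ge0}\int|E|\rd(\hat pK^m)=O^*(\Lambda\tau)\,.
\end{equation}

\emph{Two initial laws.} Let $\bn\in\RR^d$ be a unit vector, and let $(X,\hat X)$ be an optimal coupling of $p$ and $\hat p$. Let $p^\pm$ and $q^\pm$ be the laws of $X$ and $\hat X$ given $\pm\bn\cdot X>0$. Then
\begin{equation}\label{eq:split}
q^++q^-=2\hat p\,,\qquad W_2(q^\pm,p^\pm)\le\sqrt2\,\epsilon\,.
\end{equation}
Replacing the component $\bn\cdot X$ by $\pm|\bn\cdot X|$ shows that $W_2^2(p^\pm,p)\le2/a$. Thus $W_2(q^\pm,p)\le2$, and \eqref{eq:acc} applies to both laws. Let $M_m$ be the mean of $q^+K^m$ minus the mean of $q^-K^m$. The means of $p^\pm$ are $\pm\sqrt{2/(\pi a)}\,\bn$, so
\begin{equation}\label{eq:ends}
\Big|M_0-\frac4{\sqrt{3\pi}}\,\bn\Big|\le3\epsilon\,,\qquad|M_N|\le2\epsilon\,.
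\end{equation}
By the definition of $E$,
\[
M_{m+1}=(I_d-aB)M_m+\int E\rd(q^+K^m-q^-K^m)\,.
\]
The last term has norm at most $\delta$, by \eqref{eq:delta} and \eqref{eq:split}.

\emph{A slow direction.} The matrix $B$ has an eigenvalue $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda\le\tr B/d$. By Lemma~\ref{lem:main},
\[
|1-a\lambda|\ge1-\rho\,,\qquad\text{where }\rho=\frac C{\kappa d\ell}\le\frac12\,.
\]
Choose a unit vector $\mathbf w\in\mathbb C^d$ with $\mathbf w^\top B=\lambda\mathbf w^\top$. Let $\bn$ be the direction of the longer of its real and imaginary parts, so that $|\mathbf w^\top\bn|\ge1/\sqrt2$. Then $|\mathbf w^\top M_0|\ge1/2$ and
\[
|\mathbf w^\top M_{m+1}|\ge(1-\rho)\,|\mathbf w^\top M_m|-\delta\,.
\]
Iterating this and using \eqref{eq:ends}, we obtain
\[
e^{-2\rho N}\le(1-\rho)^N\le4\epsilon+\frac{2\delta}{\rho}=O^*(\Lambda\tau)\le\tau^{1/2}=e^{-\ell/48}\,.
\]
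Therefore $N\ge\ell/(96\rho)\ge c\,\kappa d\,\ell^2$. Since $\ell=\frac12\log(1/\epsilon)$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:under}}\label{sec:pfunder}
The transition kernel of \eqref{eq:schemeU} is again $(1+\Lambda\kappa)$-Lipschitz in $W_1$. So \eqref{eq:defect} holds with $p_f\otimes\nu$ in place of $p_f$. Consider the scheme of the form \eqref{eq:scheme} that draws a fresh $v\sim\nu$ and keeps only the increment $Z$. Taking $x$-marginals shows that its defect is at most $\eta=\sqrt\epsilon$.

Let $f=3|x|^2/4$ and $K=K_f$, and put $s_i(x,v)=\EE[\,|Z_i|\mid x,v\,]$. Since $\sum_i|Z_i|\le\sqrt d\,|Z|$, Theorem~\ref{thm:step} provides an index $i$ with
\[
\int s_i\rd(p_f\otimes\nu)\le\frac C{\sqrt{\kappa d\ell}}\,.
\]
Put $\hat p=(p_f\otimes\nu)K^N$. Each law $\hat pK^m$ is within $\epsilon$ of $p_f\otimes\nu$, and $s_i$ is $\Lambda\kappa$-Lipschitz. So the same bound, with a larger $C$, holds for $\int s_i\rd(\hat pK^m)$ for all $m\ge0$.

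Split $\hat p$ into $q^\pm$ as in \eqref{eq:split}, now on $\RR^{d+d'}$ and with $\bn$ the direction of $x_i$. Let $M_m$ be the difference between the means of $x_i$ under $q^+K^m$ and $q^-K^m$. As in \eqref{eq:ends}, $M_0\ge1$ and $|M_N|\le2\epsilon$. On the other hand,
\[
|M_{m+1}-M_m|\le2\int s_i\rd(\hat pK^m)\le\frac C{\sqrt{\kappa d\ell}}\,.
\]
Hence $N\ge c\sqrt{\kappa d\ell}$.\qed

\section{Proof of the convergence result}\label{sec:upper}
We prove Theorem~\ref{thm:upper} by showing that one step contracts $W_2$ and almost preserves the target. Write $p=p_f$ and $K=K_f$.

\subsection{Contraction}
Generate $\zeta$ from a uniform variable $U$ on $(0,1)$ by
\[
\zeta=\log\frac{2U}{1+\sigma}\quad\text{if }U\le\frac{1+\sigma}2\,,\qquad
\zeta=-\log\frac{2(1-U)}{1-\sigma}\quad\text{otherwise}\,.
\]
For fixed $U$ this is continuous in $\sigma$, with piecewise derivative $-1/(1\pm\sigma)\in[-2,-\frac23]$. Let $z(g)=-hg+\sqrt h\,(\zeta+\sigma)$ be the scalar increment. It equals $\sqrt h\,\zeta$ when $\sqrt h\,|g|\le\frac12$, and it has slope $-h$ elsewhere. Thus $z$ is $2h$-Lipschitz in $g$, which gives Assumption~\ref{assum}. Since $\EE\zeta=-\sigma$, we also have $\EE z(g)=-hg$.

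Run one step from $x$ and from $y$ with the same $r$ and $U$, and put $\Gamma=\nabla f(x)-\nabla f(y)$. Then
\[
\EE|x'-y'|^2\le|x-y|^2-\frac{2h}d\,\Gamma\cdot(x-y)+\frac{4h^2}d|\Gamma|^2\le\Big(1-\frac hd\Big)|x-y|^2\,.
\]
The second inequality uses $|\Gamma|^2\le\kappa\,\Gamma\cdot(x-y)$, then $4h\kappa\le1$, and then $\Gamma\cdot(x-y)\ge|x-y|^2$. Consequently,
\begin{equation}\label{eq:contr}
W_2(q_{m+1},p)\le\Big(1-\frac h{2d}\Big)W_2(q_m,p)+W_2(pK,p)\,.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $r$, and let $K_r$ be the transition given $r$. Let $K_r^\circ$ be the signed kernel that moves $x$ to $x+\sqrt h\,z\,\be^r$ with signed density $\frac12e^{-|z|}(1-\sqrt h\,\partial_rf(x)\sgn z)$. Since $p\,\partial_rf=-\partial_rp$, the density of $pK_r^\circ$ at $y$ is
\[
\frac12\sum_\pm\int_0^\infty e^{-z}\big(p\pm\sqrt h\,\partial_rp\big)\big(y\mp\sqrt h\,z\,\be^r\big)\rd z\,.
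\]
Each integrand is the $z$-derivative of $-e^{-z}p(y\mp\sqrt h\,z\,\be^r)$. Hence $pK_r^\circ=p$.

The kernels $K_r$ and $K_r^\circ$ agree outside $\mathcal B=\{x:\sqrt h\,|\partial_rf(x)|>\frac12\}$, and $p(\mathcal B)\le2e^{-1/(8\kappa h)}$ by \eqref{eq:conc}. Since $h|\partial_rf(x)|\le|x-x^*|$, the integral of $|y-x^*|^2$ against $K_r(x,\cdot)+|K_r^\circ(x,\cdot)|$ is at most
\[
C\big(1+\sqrt h\,|\partial_rf(x)|\big)\big(1+|x-x^*|\big)^2\,.
\]
By \eqref{eq:conc} and H\"older's inequality, this function has $L^2(p)$ norm at most $Cd$. The Cauchy--Schwarz inequality on $\mathcal B$ gives
\[
\int|y-x^*|^2\rd|pK_r-p|(y)\le Cd\,e^{-1/(16\kappa h)}\,.
\]
Averaging over $r$ and using \eqref{eq:villani}, we get $W_2(pK,p)\le C\sqrt d\,e^{-1/(32\kappa h)}$. Iterating \eqref{eq:contr} multiplies this error by at most $2d/h$. Since $h^{-1}e^{-1/(64\kappa h)}\le64\kappa$, we arrive at \eqref{eq:upper}.\qed

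\appendix
\section{Proof of Lemma~\ref{lem:cert}}\label{app}
Note that $T-\beta=\Delta-20$, and that $\cA$ commutes with multiplication by functions of $S$. Define
\[
\phi_\theta=J_\theta^{1/2}\exp\Big(\frac{\theta\beta^2}{2J_\theta}-\frac\theta2(T-\beta)^2\Big)>0\,,\qquad U_\theta=J_\theta(T-\beta)+\beta\,.
\]
Then $\cA\phi_\theta=U_\theta\phi_\theta$ and $\cA^2\phi_\theta=(U_\theta^2-SJ_\theta)\phi_\theta$. It follows that
\begin{equation}\label{eq:pde}
\partial_\theta\phi_\theta=\Big(\frac S{2J_\theta}+\frac{\beta^2}{2J_\theta^2}-\frac{(T-\beta)^2}2\Big)\phi_\theta
=J_\theta^{-2}\Big(\beta\cA-\frac12\cA^2\Big)\phi_\theta\,.
\end{equation}
Put
\[
\gamma_\theta=\beta\Big(\frac\Theta{J_\Theta}-\frac\theta{J_\theta}\Big)=\frac{\beta(\Theta-\theta)}{J_\Theta J_\theta}\,,
\qquad\text{so that}\qquad\partial_\theta\gamma_\theta=-\beta J_\theta^{-2}\,.
\]
When we differentiate $\phi_\theta+\gamma_\theta\cA\phi_\theta$ using \eqref{eq:pde}, the terms of first order in $\cA$ cancel:
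\[
\partial_\theta\big(\phi_\theta+\gamma_\theta\cA\phi_\theta\big)
=\cA^2\Big[J_\theta^{-2}\Big(\gamma_\theta\Big(\beta-\frac{U_\theta}2\Big)-\frac12\Big)\phi_\theta\Big]
=J_\Theta^{-1}\cA^2\big[P_\theta J_\theta^{-3}\phi_\theta\big]\,.
\]
The function being differentiated equals $1+\Theta\beta T/J_\Theta$ at $\theta=0$, and $\phi_\Theta$ at $\theta=\Theta$. Integrating in $\theta$ and multiplying by $J_\Theta e^{-S/8}$ gives
\[
0\le J_\Theta e^{-S/8}\phi_\Theta=e^{-S/8}\big(1+\Theta S+\Theta\beta T\big)+\int_0^\Theta\cA^2\big[P_\theta J_\theta^{-3}e^{-S/8}\phi_\theta\big]\rd\theta\,.
\]
Finally,
\[
\frac{\theta\beta^2}{2J_\theta}-\frac S8=200\theta-\frac{(1+40\theta)^2S}{8J_\theta}\,,
\]
so $J_\theta^{-3}e^{-S/8}\phi_\theta=e^{200\theta}\Psi_\theta$. This proves \eqref{eq:cert}.\qed

\end{document}
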